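\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\def\e{\varepsilon}\def\eb{\bar\varepsilon}
\def\mA{\mathbf A}\def\mB{\mathbf B}\def\mC{\mathbf C}\def\mE{\mathbf E}
\def\mF{\mathbf F}\def\mG{\mathbf G}\def\mH{\mathbf H}\def\mI{\mathbf I}
\def\mM{\mathbf M}\def\mX{\mathbf X}\def\mY{\mathbf Y}\def\mZ{\mathbf Z}
\def\mT{\mathbf\Theta}\def\mP{\mathbf\Pi}
\def\ve{\mathbf e}\def\va{\mathbf a}\def\vv{\mathbf v}\def\vg{\mathbf g}\def\vy{\mathbf y}
\def\cL{\mathcal L}\def\cT{\mathcal T}\def\cK{\mathcal K}\def\cS{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Smallest Noise Level for Differential Privacy under Matrix Masking}
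\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplying a noisy data set by a random orthogonal matrix lowers the Gaussian noise needed for $(\e,\delta)$-differential privacy. For $n$ records with $p<n$ bounded attributes, Ding, Wu, Miao and Chen gave a sufficient noise variance, which exceeds $\sqrt p/\e$ however large $n$ is. We determine the smallest sufficient variance up to universal constants, for all $n\ge2$, $p\ge1$, $\e>0$ and $0<\delta\le1/2$. When $2\delta\le\e\le1$ and $l=\ln(\e/\delta)$, its order is
$$
\min\Big\{\frac{l}{\e^2},\ \frac{\sqrt p}{\e}\Big(\sqrt{\frac ln}+\frac ln\Big)\Big\}.
$$
Thus the factor $\sqrt p$ cannot be removed, and masking helps until $p$ reaches the order $p_*=n\min(n,l)/\e^2$. As $\delta/\e\to0$, we also obtain the exact leading constant on both sides of this threshold, whether $n\ge3$ is fixed or growing.
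\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS,DR} limits how much a published output can depend on one individual. When the output is an entire pseudo data set, the simplest way to obtain DP is to add Gaussian noise to every entry. The variance needed for this is known exactly~\cite{BW}. It is large, and it does not decrease with the sample size.

Random orthogonal matrix masking~\cite{Ting,TM2} is a different form of protection. It mixes the records while preserving their Gram matrix. Ding, Wu, Miao and Chen~\cite{DWMC} combined it with noise addition. Their main result (Theorem 3.4 there) says that, for $n>p$, the masked noisy data set is $(\e,\delta)$-DP once the noise variance satisfies
\begin{equation}\label{eq:old}
\sigma^2\e\ \ge\ \frac{2\sqrt p+1}{2(n-p)}\,\gamma_{\delta;2(n-p),p/\sigma^2}+\sqrt p ,
\end{equation}
where $\gamma_{\delta;d,a}$ is the upper $\delta$-quantile of the chi-square distribution with $d$ degrees of freedom and noncentrality $a$. They asked whether \eqref{eq:old} can be improved and whether its growth in $p$ is intrinsic.

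Related guarantees are known for other randomized Gram matrices. Gaussian sketches~\cite{BBDS,Sheffet,Lev} and additive Wishart noise~\cite{Sheffet} lead to central Wishart laws, whose densities are explicit. Masking leads to a noncentral Wishart law. The closest work on that law is by Pierquin, Bellet, Tommasi and Boussard~\cite{PBTB}. They show that passing to the Gram matrix multiplies the Fisher information by at most $2\|\mX\|^2/\{2\|\mX\|^2+(n-1)\sigma^2\}$, where $\|\mX\|$ is the Frobenius norm of the data, and they integrate along a path to bound R\'enyi divergences. For data with entries $\pm1$ this factor is at least $2p/(2p+\sigma^2)$, so it too does not vanish as $n$ grows.

In this paper, we give sufficient and necessary conditions that match up to universal constants, with no relation assumed among $n$, $p$, $\e$ and $\delta\le1/2$. This answers both questions of~\cite{DWMC} and covers $p\ge n$. We also identify the leading constant, with a non-asymptotic error bound. We take from~\cite{DWMC} the idea of rotating the rows shared by two neighboring data sets, and as in~\cite{PBTB} we study the score along a path between them. The main step is to replace this score by a much smaller quadratic form, using integration by parts on the orthogonal group (the Schwinger--Dyson method of random matrix theory).

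\section{Mathematical Setup for Releasing a Masked Pseudo Data Set}

A raw data set is a matrix $\mX\in[-1,1]^{n\times p}$, whose $i$-th row $\mX_i$ is the record of individual $i$. We write $\ip{\mF}{\mH}=\tr(\mF^T\mH)$, $\|\cdot\|$ for the corresponding norm, and $\|\cdot\|_s$ for the spectral norm. Throughout, $n\ge2$, $p\ge1$, $\e>0$ and $0<\delta\le1/2$. The letters $c$ and $K$ denote positive universal constants that may change from line to line. The model is that of~\cite{DWMC}.

\begin{definition}
Data sets $\mX,\mX'$ are neighbors if they agree outside one row and $\|\mX-\mX'\|\le1$. A release $\mY$ is $(\e,\delta)$-DP if $P_{\mX'}[\mY\in\cS]\le e^\e P_{\mX}[\mY\in\cS]+\delta$ for all neighbors and all measurable $\cS$.
\end{definition}

Let $\mC$ have independent $N(0,\sigma^2)$ entries, and let $\mA$ be an independent, uniformly distributed $n\times n$ orthogonal matrix. The two releases are
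$$
\text{Setting (A):}\quad \mY=\mX+\mC,\qquad\qquad\text{Setting (B):}\quad \mY=\mA(\mX+\mC).
$$
Let $\sigma_A$ and $\sigma_B$ be the infima of the values of $\sigma$ for which they are $(\e,\delta)$-DP. By post-processing, $\sigma_B\le\sigma_A$. Release (B) has the law of $\mA\mX+\mC$, so in both settings DP at one noise level implies DP at every higher level.

The privacy parameters will enter through
$$
\eta=\frac{\delta}{e^\e-1},\qquad L=\ln\Big(1+\frac1\eta\Big),\qquad \eb=(1+\eta)\e,\qquad \Lambda=(1+\eta)L .
$$
Since $1/(1+\eta)\le L\le1/\eta$, we have $\max(1,L)\le\Lambda\le1+L$. In the usual case $\delta\ll\e\le1$, $\eb$ is close to $\e$ and $\Lambda$ is close to $\ln(\e/\delta)$. For $y\ge0$, let $\tau(y)\ge0$ solve $\tau-\ln(1+\tau)=y$. This function is increasing and concave, with $\tau(0)=0$. From $t-\ln(1+t)\le\min(t^2/2,t)$ and $\ln(1+a+a^2/2)\le a$, we get
\begin{equation}\label{eq:tau}
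\max(\sqrt{2y},y)\le\tau(y)\le\sqrt{2y}+y .
\end{equation}

We now state the criterion used to establish DP. Let $\mZ=\mT+\mG$, where $\mT$ is a fixed matrix and $\mG$ has independent $N(0,1)$ entries. Call $\phi$ \emph{invariant} if $\phi(\mathbf U\mZ)=\phi(\mZ)$ for every orthogonal $\mathbf U$.

\begin{definition}
For integrable functions $\xi,\xi'$ of $\mZ$, write $\xi\equiv\xi'$ if $E[\phi\xi]=E[\phi\xi']$ for every bounded invariant $\phi$. Also put
$$
N(\xi)=(1+\eta)\sup_{\phi}\frac{E[\phi\xi]}{E\phi+\eta},
$$
where the supremum is over all measurable $\phi=\phi(\mZ)$ with values in $[0,1]$.
\end{definition}

Clearly $N(\xi+\xi')\le N(\xi)+N(\xi')$. For neighbors $\mX,\mX'$ and $0\le t\le1$, let
\begin{equation}\label{eq:path}
\mH=(\mX'-\mX)/\sigma,\qquad \mT_t=\mX/\sigma+t\mH,\qquad \mM_t=\mT_t^T\mH+\mH^T\mT_t .
\end{equation}
The score of the unmasked data along this path is $\ip{\mH}{\mG}$.

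\begin{lemma}\label{lem:criterion}
Suppose that for each pair of neighbors there is a continuous function $b$ with $\int_0^1b(t)\,dt\le\eb$ and the following property: for each $t$, taking $\mT=\mT_t$, we have $\ip{\mH}{\mG}\equiv\xi_t$ for some $\xi_t$ with $N(\xi_t)\le b(t)$. Then release (B) is $(\e,\delta)$-DP. If this holds with $\xi_t=\ip{\mH}{\mG}$, then so is release (A).
\end{lemma}

For a symmetric $p\times p$ matrix $\mM$, define $Q_k(\mM)=\frac1{2k}\sum_{j=1}^k(\mG_j\mM\mG_j^T-\tr\mM)$.

\begin{lemma}\label{lem:N}
\begin{itemize}
\item[(i)] For every $\xi$, $N(\xi)\le\sqrt e\,\|\xi\|_{L^{2\Lambda}}$.
\item[(ii)] For every matrix $\mH$, $N(\ip{\mH}{\mG})\le\sqrt{2\Lambda}\,\|\mH\|$.
\item[(iii)] If $\xi$ has the law of $Q_k(\mM)$, then $N(\xi)\le\frac12\|\mM\|\,\tau(2\Lambda/k)$.
\item[(iv)] If $\xi$ is a centered quadratic form in the entries of $\mG$ with symmetric matrix $\mB$, then $N(\xi)\le2\|\mB\|\sqrt\Lambda+2\|\mB\|_s\Lambda$.
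\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:criterion}.

\section{Main Results}

The next lemma describes what masking does to the score. We state it for $m$ rows because it will be applied to a subset of the rows.

\begin{lemma}\label{lem:score}
Let $\mT,\mH\in\mathbb R^{m\times p}$, $\mM=\mT^T\mH+\mH^T\mT$ and $s=\|\mT\|_s$.
\begin{itemize}
\item[(a)] If $1\le k\le m-\operatorname{rank}\mT$, then $\ip{\mH}{\mG}\equiv\xi$ for some $\xi$ with the law of $Q_k(\mM)$.
\item[(b)] If $m\ge2$, then $\ip{\mH}{\mG}\equiv\xi$ for a centered quadratic form $\xi$ in $\mG$ whose symmetric matrix satisfies
$$
\|\mB\|\le\frac{\frac12\sqrt m\,\|\mM\|+\|\mT\|\,\|\mH\|}{m-1},\qquad
\|\mB\|_s\le\frac{\frac12\|\mM\|+s\|\mH\|}{m-1}.
$$
\item[(c)] If $m\ge3$, then $\ip{\mH}{\mG}\equiv\frac1{2m}\ip{\mM}{\mZ^T\mZ-E\mZ^T\mZ}+R$, where for all $q\ge2$,
$$
\|R\|_{L^q}\le K\sqrt q\,\|\mH\|\,\frac{s^2(m+q+s^2)}{m^2}.
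$$
\end{itemize}
\end{lemma}

Our bounds are expressed through two variances and their ratio:
\begin{equation}\label{eq:V}
V_A=\frac{2\Lambda}{\eb^2},\qquad V_B=\frac{2\sqrt p-1}{2\eb}\,\tau\Big(\frac{2\Lambda}n\Big),\qquad\kappa=\frac{V_B}{V_A}.
\end{equation}
Lemma~\ref{lem:score} and the three theorems below are proved in Section~\ref{sec:proofs}.

\subsection{Noise magnitude that is sufficient under setting (B)}

\begin{theorem}\label{thm:suff}
Each of the following conditions ensures that release (B) is $(\e,\delta)$-DP:
\begin{align}
\sigma^2&\ge\frac{2\sqrt p-1}{2\eb}\,\tau\Big(\frac{2\Lambda}{n-p}\Big)&&\text{when }n>p;\label{eq:suff1}\\
\sigma^2&\ge\frac{\sqrt p}{\eb}\Big(8\sqrt{\frac\Lambda n}+11\frac\Lambda n\Big)&&\text{for all $n$ and $p$}.\label{eq:suff2}
\end{align}
\end{theorem}

By \eqref{eq:tau}, condition \eqref{eq:suff1} follows from the closed-form condition
\begin{equation}\label{eq:closed}
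\sigma^2\ge\frac{2\sqrt p-1}{\eb}\Big(\sqrt{\frac{\Lambda}{n-p}}+\frac{\Lambda}{n-p}\Big).
\end{equation}

\subsection{The smallest noise magnitude under setting (B)}

\begin{theorem}\label{thm:order}
For all $n\ge2$, $p\ge1$, $\e>0$ and $0<\delta\le1/2$,
$$
c\,\min(V_A,V_B)\ \le\ \sigma_B^2\ \le\ \min(V_A,19V_B).
$$
Moreover, $cV_A\le\sigma_A^2\le V_A$.
\end{theorem}

The constants in \eqref{eq:V} are the exact ones in the following sense.

\begin{theorem}\label{thm:sharp}
Let $\omega=(1+\e+\ln\Lambda)/\Lambda$. For all $n\ge3$, $p\ge1$, $\e>0$ and $0<\delta\le1/2$,
$$
\Big|\frac{\sigma_B^2}{\min(V_A,V_B)}-1\Big|\ \le\ K\big\{\omega+\min(\kappa,1/\kappa)^{1/4}\big\}.
$$
\end{theorem}

\begin{cor}\label{cor:main}
Let $2\delta\le\e\le1$, $l=\ln(\e/\delta)$ and $p_*=n\min(n,l)/\e^2$. Up to universal constant factors,
$$
\sigma_B^2\asymp\min\Big\{\frac l{\e^2},\ \frac{\sqrt p}\e\Big(\sqrt{\frac ln}+\frac ln\Big)\Big\},\qquad
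\frac{\sigma_B^2}{\sigma_A^2}\asymp\min\Big\{1,\sqrt{\frac p{p_*}}\Big\}.
$$
Along any sequence of such parameters with $n\ge3$ and $\delta/\e\to0$,
$$
\sigma_B^2\sim\frac{2\sqrt p-1}{2\e}\,\tau\Big(\frac{2l}n\Big)\quad\text{if }\frac p{p_*}\to0,\qquad\quad
\sigma_B^2\sim\sigma_A^2\sim\frac{2l}{\e^2}\quad\text{if }\frac p{p_*}\to\infty .
$$
\end{cor}

The corollary is derived in Appendix~\ref{app:cor}.

\section{Discussion on the Consequences of the Bounds}

Table~\ref{tab} compares \eqref{eq:closed} with \eqref{eq:old}. Condition \eqref{eq:old} always requires $\sigma^2>\sqrt p/\e$. The smallest sufficient variance instead decreases like $n^{-1/2}$ for large $n$, so the gain grows without bound.

\begin{table}[ht]
\caption{Sufficient values of $\sigma$ in setting (B) for $\delta=0.001$. The values for \eqref{eq:old} are from Table 1 of~\cite{DWMC}. The values for \eqref{eq:closed} are rounded up.}\label{tab}
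\centering
\begin{tabular}{lrrrrr}
\hline
$\e$&$p$&$n$&Bound \eqref{eq:old}&Bound \eqref{eq:closed}&Ratio\\
\hline
0.1&1&100&7.1&1.63&4\\
&&10000&6.4&0.47&14\\
&20&100&13.5&4.88&3\\
&&10000&12.1&1.33&9\\
0.01&1&100&22.4&4.16&5\\
&&10000&20.2&1.23&16\\
&20&100&42.7&12.46&3\\
&&10000&38.4&3.46&11\\
0.001&1&100&70.8&8.14&9\\
&&10000&64.0&2.45&26\\
&20&100&134.9&24.33&6\\
&&10000&121.4&6.89&18\\
\hline
\end{tabular}
\end{table}

Corollary~\ref{cor:main} distinguishes three regimes. If $p\le p_*$ and $l\le n$, the variance has order $\sqrt{pl/n}/\e$, as a normal approximation of the Gram matrix would suggest. If $p\le p_*$ and $l\ge n$, the exponential tail of the chi-square law takes over, and the order is $\sqrt p\,l/(n\e)$. A normal approximation would then prescribe too little noise. If $p\ge p_*$, masking saves at most a constant factor. In particular, $p=n$ is no barrier: for small $\e$, masking helps even with far more attributes than records.

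The asymptotic setting of~\cite{DWMC} has $n>p$ and $\e,\delta\to0$. If also $\delta=o(\e)$, then $p/p_*\to0$ automatically, and the corollary gives the exact asymptotic variance for all $n\ge3$. We do not determine the leading constant when $p$ is comparable to $p_*$, or when $\omega$ stays away from zero. In those cases Theorem~\ref{thm:order} gives the order.

No other distribution of an independent orthogonal mask needs less noise, since applying a further uniform mask turns any such release into release (B). For a block-diagonal mask with independent uniform blocks, only the block containing the changed record matters. The theorems then hold with $n$ equal to the smallest block size, so small blocks have a real cost. Finally, these guarantees concern an observer of $\mY$ who sees neither $\mA$ nor $\mC$.

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:score}}

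\begin{proof}
For $i\ne j$, let $\mE_{ij}$ be the $m\times m$ matrix with $1$ at $(i,j)$, $-1$ at $(j,i)$ and zeros elsewhere. Put $D_{ij}f(\mZ)=\frac{d}{du}f(e^{u\mE_{ij}}\mZ)|_{u=0}$. The density of $\mZ$ is proportional to $e^{\ip{\mT}{\mZ}-\|\mZ\|^2/2}$. If $f$ is a polynomial and $\phi$ is bounded and invariant, a change of variables shows that
$$
\int\phi(\mZ)\,f(e^{u\mE_{ij}}\mZ)\,\exp\big\{\ip{\mT}{e^{u\mE_{ij}}\mZ}-\|\mZ\|^2/2\big\}\,d\mZ
$$
does not depend on $u$. Differentiating at $u=0$ gives
\begin{equation}\label{eq:ibp}
D_{ij}f+\ip{\mT\mZ^T}{\mE_{ij}}f\equiv0 .
\end{equation}
For every $m\times m$ matrix $\mB$, direct multiplication gives
\begin{equation}\label{eq:sumE}
\sum_{i<j}\ip{\mB}{\mE_{ij}}\mE_{ij}=\mB-\mB^T,\qquad\sum_{i<j}\mE_{ij}\mB\mE_{ij}=\mB^T-(\tr\mB)\mI .
\end{equation}
Apply \eqref{eq:ibp} to $D_{ij}f$ and sum over $i<j$. We obtain
\begin{equation}\label{eq:SD}
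\cL f+\cT f\equiv0,\qquad\text{where }\ \cL=\sum_{i<j}D_{ij}^2,\quad\cT f=\ip{\nabla f}{(\mT\mZ^T-\mZ\mT^T)\mZ}.
\end{equation}
Since $\sum_{i<j}\mE_{ij}^2=-(m-1)\mI$, the case $f=\ip{\mF}{\mZ}$ reads
\begin{equation}\label{eq:linear}
(m-1)\ip{\mF}{\mZ}\equiv\ip{\mF}{(\mT\mZ^T-\mZ\mT^T)\mZ}.
\end{equation}

(a) After multiplying $\mT,\mH,\mG$ on the left by one orthogonal matrix, we may assume that the first $k$ rows of $\mT$ vanish. This does not change $\mM$. Fix $j\le k$, so that $\mZ_j=\mG_j$. For $i\ne j$, \eqref{eq:ibp} with $f=\mH_i\mZ_j^T$ gives
$$
\mH_i\mZ_i^T\equiv(\mH_i\mG_j^T)(\mT_i\mG_j^T).
$$
This also holds for $i=j$: the right side is zero, and changing the sign of row $j$ shows that $\mH_j\mZ_j^T\equiv0$. Summing over $i$ gives $\ip{\mH}{\mZ}\equiv\frac12\mG_j\mM\mG_j^T$. Now subtract $\ip{\mH}{\mT}=\frac12\tr\mM$ and average over $j\le k$.

(b) Define $\cK\mF=(\mF\mT^T-\mT\mF^T)\mT$. Substituting $\mZ=\mT+\mG$ in \eqref{eq:linear} gives
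\begin{equation}\label{eq:quad}
\ip{(m-1)\mF+\cK\mF}{\mG}\equiv\ip{\mF}{\mT\mG^T\mG}-\ip{\mF}{\mG\mT^T\mG}-(m-1)\ip{\mF}{\mT}.
\end{equation}
Taking $\phi=1$ shows that the right side is centered. Since $\ip{\cK\mF}{\mF}=\frac12\|\mF\mT^T-\mT\mF^T\|^2\ge0$, the equation $(m-1)\mF+\cK\mF=\mH$ has a solution, and $\|\mF\|\le\|\mH\|/(m-1)$.

The matrix $\mT^T\cK\mF$ is antisymmetric, so $\mT^T\mF+\mF^T\mT=\mM/(m-1)$. The first form in \eqref{eq:quad} therefore has matrix $\mI_m\otimes\mM/\{2(m-1)\}$. The second form is $\ip{\mG}{\mF\mG^T\mT}$. The linear map $\mG\mapsto\mF\mG^T\mT$ has Frobenius norm $\|\mF\|\|\mT\|$ and spectral norm at most $s\|\mF\|$. Symmetrization increases neither norm, which proves (b).

(c) Let
$$
f_1=\ip{\mH}{\mT\mZ^T\mZ}=\tfrac12\ip{\mM}{\mZ^T\mZ},\qquad f_2=\ip{\mH}{\mZ\mT^T\mZ},\qquad f_3=\ip{\mH}{\mZ}\ip{\mT}{\mZ}.
$$
The product rule and \eqref{eq:sumE} give
$$
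\cL f_2=-2(m-1)f_2+2(f_1-f_3),\qquad\cL f_3=-2(m-1)f_3+2(f_1-f_2).
$$
Hence $f=(m-1)f_2-f_3$ satisfies $\cL f=-2m(m-2)(f_2-f_1/m)$. By \eqref{eq:SD}, $f_2-f_1/m\equiv\cT f/\{2m(m-2)\}$. By \eqref{eq:linear}, $(m-1)\ip{\mH}{\mZ}\equiv f_1-f_2$. Together these give
$$
\ip{\mH}{\mZ}\equiv\frac{f_1}m+R_0,\qquad R_0=-\frac{\cT f}{2m(m-1)(m-2)}.
$$
The two sides have equal means. Subtracting them gives the stated identity with $R=R_0-ER_0$.

It remains to bound $R$. Let $\mP$ be the orthogonal projection onto the span of the rows of $\mT$ and $\mH$, which has dimension at most $2m$, and let $\nu=\|\mZ\mP\|_s$. Since $R_0$ is a function of $\mZ\mT^T$ and $\mZ\mH^T$, we have $R_0(\mZ)=R_0(\mZ\mP)$. So we may replace $\|\mZ\|_s$ by $\nu$ in a bound on its gradient.

The polynomial $\cT f_2$ is a signed sum of four traces. Each contains one factor $\mH$, two factors $\mT$ and three factors $\mZ$, possibly transposed. Thus $\|\nabla\cT f_2\|\le12\|\mH\|s^2\nu^2$. The polynomial $\cT f_3$ is a signed sum of four products of two traces, each product having the same six factors. Apart from the spectral norms of the remaining factors, the trace containing $\mH$ is bounded by $\sqrt m\|\mH\|$, and its gradient in one factor $\mZ$ by $\|\mH\|$. For the other trace, the corresponding bounds are $m$ and $\sqrt m$. Thus $\|\nabla\cT f_3\|\le12m\|\mH\|s^2\nu^2$, and
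$$
\|\nabla R_0\|\le45\,\|\mH\|s^2\nu^2/m^2\qquad(m\ge3).
$$
We finish with two standard facts. A polynomial $F$ of a standard Gaussian vector satisfies $\|F-EF\|_{L^q}\le K\sqrt q\,(E\|\nabla F\|^q)^{1/q}$ \cite[Theorem 2.2]{Pisier}. The spectral norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{DS}. The second fact gives $\|\nu^2\|_{L^q}\le K(s^2+m+q)$, and the first then proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}

From now on, $\rho=\sqrt p/\sigma$. In \eqref{eq:path}, each row of $\mT_t$ has norm at most $\rho$, while $\|\mH\|\le1/\sigma$ and $\|\mM_t\|\le2\rho/\sigma$. The following sharper bound is proved in Appendix~\ref{app:length}.

\begin{lemma}\label{lem:length}
For every pair of neighbors, $\int_0^1\|\mM_t\|\,dt\le(2\sqrt p-1)/\sigma^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
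If $n>p$, apply Lemma~\ref{lem:score}(a) with $m=n$ and $k=n-p$. By Lemma~\ref{lem:N}(iii), we may take $b(t)=\frac12\|\mM_t\|\tau(2\Lambda/(n-p))$ in Lemma~\ref{lem:criterion}. By Lemma~\ref{lem:length}, condition \eqref{eq:suff1} gives $\int_0^1b\le\eb$.

For general $p$, the mean may have rank $n$. We then use the directions in which it is smallest. Assume that the neighbors differ in the first row. Rotating the other $n-1$ rows among themselves changes neither $\mM_t$ nor the law of the release. By the singular value decomposition, we may thus assume that rows $2,\dots,n$ of $\mT_t$ are orthogonal and have nondecreasing lengths. Their squared lengths sum to at most $(n-1)\rho^2$. The matrix $\mT_t^{(m)}$ formed by the first $m$ rows therefore satisfies
\begin{equation}\label{eq:block}
\|\mT_t^{(m)}\|^2\le m\rho^2,\qquad\|\mT_t^{(m)}\|_s^2\le\rho^2\Big(1+\frac{n-1}{n-m+1}\Big).
\end{equation}
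When the last $n-m$ rows of $\mZ$ are fixed, an invariant function of $\mZ$ is an invariant function of the first $m$ rows. The rows are independent, and $\mH$ is supported on the first row. Hence we may apply Lemma~\ref{lem:score} to the first $m$ rows, with $\mM=\mM_t$.

Take $m=\lceil n/2\rceil+1\le n$. Then $\|\mT_t^{(m)}\|_s\le\sqrt3\rho$, $\sqrt m/(m-1)\le2/\sqrt n$ and $1/(m-1)\le2/n$. Lemma~\ref{lem:score}(b) gives a quadratic form $\xi_t$ with
$$
\|\mB\|\le\frac{4\rho}{\sigma\sqrt n},\qquad\|\mB\|_s\le\frac{2(1+\sqrt3)\rho}{\sigma n}.
$$
By Lemma~\ref{lem:N}(iv), $N(\xi_t)\le\sqrt p\,\sigma^{-2}(8\sqrt{\Lambda/n}+11\Lambda/n)$. This is at most $\eb$ under \eqref{eq:suff2}, so Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

Let $\zeta=\rho\sqrt{n+\Lambda}/n$. From \eqref{eq:tau} and $\sqrt p\le2\sqrt p-1\le2\sqrt p$,
\begin{equation}\label{eq:zeta}
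\tfrac12\sigma\zeta\le V_B/\sqrt{V_A}\le2\sigma\zeta .
\end{equation}
Let $\Phi$ be the standard normal distribution function and $I(u)=\Phi'(\Phi^{-1}(u))$. Let $\vg$ be a standard Gaussian vector in $\mathbb R^n$ and $\ve_1$ the first coordinate vector. The next lemma is proved in Appendix~\ref{app:radial}.

\begin{lemma}\label{lem:radial}
For $r>0$ and $s\ge0$, the function $h(s)=P[\|s\ve_1+\vg\|>r]$ satisfies $h'(s)\ge\frac{sr}{n+sr}\,I(h(s))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Lemmas~\ref{lem:criterion} and~\ref{lem:N}(ii) give $\sigma_B^2\le\sigma_A^2\le V_A$. By \eqref{eq:tau}, the right side of \eqref{eq:suff2} is at most $19V_B$. This proves the upper bounds.

Now suppose that release (B) is $(\e,\delta)$-DP. Let $\vv=(1,\dots,1)/\sqrt p$. For $0\le t\le1$, consider the data set with first row $(\sqrt p-1+t)\vv$ and all other rows zero. These data sets are neighbors of one another. The statistic $\|\mY\vv^T\|/\sigma$ has the law of $\|s_t\ve_1+\vg\|$, where
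$$
s_t=(\sqrt p-1+t)/\sigma\in[t\rho,\rho].
$$
Take any $\alpha\in(0,1/4]$ with $\ln(1/\alpha)\ge\Lambda/2$. Put $g(t)=P[\|s_t\ve_1+\vg\|>r]$, with $r$ chosen so that $g(0)=\alpha$. By Lemma~\ref{lem:radial} and DP,
\begin{equation}\label{eq:beta}
\alpha\le g(t)\le\beta:=e^\e\alpha+\delta,\qquad\ln(\beta/\alpha)\le\e(1+\eta/\alpha).
\end{equation}
The last bound is Bernoulli's inequality applied to $\beta/\alpha=1+(e^\e-1)(1+\eta/\alpha)$.

Lemma~\ref{lem:radial} also gives $P[\chi_n^2>r^2]\le\alpha$. Since $P[\chi^2_n>r^2]\ge P[\chi^2_2>r^2]=e^{-r^2/2}$, we get $r^2\ge\Lambda$. Cantelli's inequality gives $P[\chi_n^2\le0.4n]\le1/(1+0.18n)<3/4$, so $r^2\ge0.4n$. Hence $r^2\ge(n+\Lambda)/4$ and $s_tr/n\ge t\zeta/2$. Integrating Lemma~\ref{lem:radial} over $t$ yields
\begin{equation}\label{eq:gap}
\frac1\sigma\int_0^1\frac{t\zeta}{2+t\zeta}\,dt\ \le\ \int_\alpha^\beta\frac{du}{I(u)}.
\end{equation}
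The left side is at least $\min(1,\zeta)/(6\sigma)$.

Choose $\alpha=\eta/\{4(1+\eta)\}$. Then
$$
\ln(1/\alpha)=L+\ln4\ge\Lambda,\qquad\beta=\frac{\eta+\delta}{4(1+\eta)}+\delta\le\frac34,\qquad\ln(\beta/\alpha)\le5\eb .
$$
The function $I$ is positive and continuous on $(0,1)$, and $I(u)\sim u\sqrt{2\ln(1/u)}$ as $u\to0$. So $I(u)\ge cu\sqrt{\ln(1/u)}$ on $(0,3/4]$, and the right side of \eqref{eq:gap} is at most
$$
K\Big(\sqrt{\ln(1/\alpha)}-\sqrt{\ln(1/\beta)}\Big)\le\frac{K\ln(\beta/\alpha)}{\sqrt{\ln(1/\alpha)}}\le\frac K{\sqrt{V_A}}.
$$
Therefore $\sigma\ge c\sqrt{V_A}\min(1,\zeta)$. If $\zeta\ge1$, this gives $\sigma^2\ge cV_A$. If $\zeta<1$, it gives $\sigma^2\ge c\sigma\zeta\sqrt{V_A}\ge cV_B$ by \eqref{eq:zeta}.

Finally, $\sigma_A$ does not depend on $p$, and $\sigma_A\ge\sigma_B$. Letting $p\to\infty$ gives $\sigma_A^2\ge cV_A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

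We need a chi-square tail bound that is uniform in the degrees of freedom. It is proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
For $n\ge2$ and $x\ge0$, $P[\chi_n^2>n+n\tau(2x/n)]\ge e^{-x}/\{8(1+x)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:order}, we may assume that $\omega$ and $\min(\kappa,1/\kappa)$ are below a small universal constant. If $\kappa\le1$ and $\sigma^2\ge V_B/2$, then \eqref{eq:zeta} gives $\zeta^2\le8\kappa$ and $\sqrt\Lambda\,\zeta/\sigma\le\sqrt2\,\eb V_B/\sigma^2$. In that case,
\begin{equation}\label{eq:small}
\rho^2\le n\zeta^2\le8\kappa n,\qquad\frac{\sqrt\Lambda}{\sigma}\cdot\frac{\rho^2(n+\Lambda)}{n^2}=\frac{\sqrt\Lambda\,\zeta^2}\sigma\le4\sqrt\kappa\,\frac{\eb V_B}{\sigma^2}.
\end{equation}

\emph{Upper bound.} For $\kappa\ge1$, we already know that $\sigma_B^2\le V_A$. Let $\kappa\le1$ and $\sigma^2\ge V_B$. Use \eqref{eq:block} with $m=n-\lfloor\theta n\rfloor$, where $\theta=\kappa^{1/4}/4$. Then $m\ge\max\{3,(1-\theta)n\}$, and $s=\|\mT_t^{(m)}\|_s$ satisfies $s^2\le2\rho^2/\theta\le64n$. Expanding $\mZ^T\mZ$ in Lemma~\ref{lem:score}(c) gives
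$$
\ip{\mH}{\mG}\equiv Q_m(\mM_t)+\frac1m\ip{\mT_t^{(m)}\mM_t}{\mG^{(m)}}+R ,
$$
where $\mG^{(m)}$ consists of the first $m$ rows of $\mG$. Note that $\|\mT_t^{(m)}\mM_t\|\le2s^2/\sigma$. By Lemma~\ref{lem:N}(i), (ii) and \eqref{eq:small}, the last two terms contribute at most
$$
K\frac{\sqrt\Lambda}\sigma\cdot\frac{s^2(n+\Lambda)}{n^2}\le K\frac{\sqrt\kappa}\theta\cdot\frac{\eb V_B}{\sigma^2}\le K\kappa^{1/4}\,\frac{\eb V_B}{\sigma^2}
$$
to $N$. By Lemma~\ref{lem:N}(iii) and concavity of $\tau$, the first term contributes at most $\frac12\|\mM_t\|\tau(2\Lambda/n)/(1-\theta)$. By Lemma~\ref{lem:length}, the sum of these bounds integrates to at most $(1+K\kappa^{1/4})\eb V_B/\sigma^2$. Lemma~\ref{lem:criterion} now gives $\sigma_B^2\le(1+K\kappa^{1/4})V_B$.

\emph{The test for the lower bounds.} Suppose that release (B) is $(\e,\delta)$-DP. Use the test from the proof of Theorem~\ref{thm:order}, now with $\alpha=\Lambda\eta$. Since $\omega$ is small, $\Lambda$ is large. Thus $\eta\le1$ and $\ln(1/\eta)\le\Lambda\le\ln(1/\eta)+2$. With \eqref{eq:beta}, this gives
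\begin{equation}\label{eq:levels}
\alpha\ge e^{-\Lambda},\qquad\ln(\beta/\alpha)\le(1+\omega)\eb,\qquad\ln(1/\beta)\ge(1-2\omega)\Lambda .
\end{equation}
In particular, $\alpha$ meets the requirements for \eqref{eq:gap}.

\emph{Lower bound for $\kappa\ge1$.} We may assume that $\sigma^2\le V_A$, so $\zeta\ge\kappa/2$ by \eqref{eq:zeta}. Since $\ln(1+x)\le\sqrt x$,
$$
\int_0^1\frac{t\zeta}{2+t\zeta}\,dt=1-\frac2\zeta\ln\Big(1+\frac\zeta2\Big)\ge1-\frac2{\sqrt\kappa}.
$$
Put $z=-\Phi^{-1}(\beta)>0$, and recall that $\Phi'(x)/(1+x)\le\Phi(-x)\le\Phi'(x)/x$ for $x>0$. The upper estimate gives $I(u)\ge zu$ for $u\le\beta$. The lower estimate shows that either $z^2\ge2\Lambda$ or
$$
z^2/2\ge\ln(1/\beta)-\ln\{\sqrt{2\pi}(1+\sqrt{2\Lambda})\}\ge(1-4\omega)\Lambda .
$$
So the right side of \eqref{eq:gap} is at most $(1+\omega)/\sqrt{(1-4\omega)V_A}$. It follows that $\sigma^2\ge\{1-K(\omega+\kappa^{-1/2})\}V_A$.

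\emph{Lower bound for $\kappa\le1$.} Assume first that $\sigma^2\ge V_B/2$. Let $W=\|s_t\ve_1+\vg\|^2$. When the first coordinate of $\vg$ is nonnegative, $W\ge\|\vg\|^2+s_t^2$. By symmetry,
$$
P[\chi_n^2>r^2-s_t^2]\le2g(t)\le2\beta .
$$
On the other hand, for $x=(1-6\omega)\Lambda$, Lemma~\ref{lem:tail} and \eqref{eq:levels} give
$$
P[\chi_n^2>n+n\tau(2x/n)]\ge\frac{\beta e^{4\omega\Lambda}}{16\Lambda}\ge\frac{\beta e^4\Lambda^4}{16\Lambda}>2\beta .
$$
Comparing the two displays and using concavity of $\tau$, we obtain
$$
r^2-EW=r^2-s_t^2-n\ge(1-6\omega)\,n\,\tau(2\Lambda/n).
$$
Apply Lemma~\ref{lem:score}(c) to the single column $\mT=s_t\ve_1$, with $\mH=\ve_1/\sigma$ and $m=n$. The event $\{W>r^2\}$ is invariant, so
$$
g'(t)=E\Big[\mathbf 1\{W>r^2\}\Big(\frac{s_t}{n\sigma}(W-EW)+R\Big)\Big].
$$
H\"older's inequality and $g(t)\ge e^{-\Lambda}$ bound the contribution of $R$ in absolute value by $\sqrt e\,g(t)\|R\|_{L^{2\Lambda}}$. By \eqref{eq:small}, $\|R\|_{L^{2\Lambda}}\le K\sqrt\kappa\,\eb V_B/\sigma^2$. Therefore
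$$
\frac{g'(t)}{g(t)}\ge(1-6\omega)\frac{s_t}\sigma\,\tau\Big(\frac{2\Lambda}n\Big)-K\sqrt\kappa\,\frac{\eb V_B}{\sigma^2}.
$$
Since $\int_0^1s_t\,dt=(2\sqrt p-1)/(2\sigma)$, integration and \eqref{eq:levels} give
$$
(1+\omega)\eb\ge(1-6\omega-K\sqrt\kappa)\,\eb V_B/\sigma^2 .
$$
Thus $\sigma^2\ge(1-7\omega-K\sqrt\kappa)V_B$, which exceeds $V_B/2$ because $\omega$ and $\kappa$ are small. In particular, the release is not DP at variance $V_B/2$, and hence not at any smaller variance. The bound therefore holds for $\sigma_B^2$.
\end{proof}

\appendix
\section{Proofs of the technical lemmas and the corollary}

\subsection{Proofs of Lemmas~\ref{lem:criterion} and~\ref{lem:N}}\label{app:criterion}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Given $\cS$, the function $\phi(\mathbf z)=P[\sigma\mA\mathbf z\in\cS]$ is invariant. Put $g(t)=E\phi(\mT_t+\mG)$, so that $g(0)=P_\mX[\mY\in\cS]$ and $g(1)=P_{\mX'}[\mY\in\cS]$. Differentiating the Gaussian density gives
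$$
g'(t)=E[\phi\,\ip{\mH}{\mG}]=E[\phi\,\xi_t]\le\frac{b(t)}{1+\eta}\,\{g(t)+\eta\}.
$$
Hence $g(1)+\eta\le e^\e\{g(0)+\eta\}$, which says that $g(1)\le e^\e g(0)+\delta$. For release (A), use $\phi(\mathbf z)=\mathbf 1\{\sigma\mathbf z\in\cS\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Fix $\phi$ with $g=E\phi>0$, and let $w=(1+\eta)g/(g+\eta)\le1$. We must bound $wE[\phi\xi]/g$.

For (i), put $q=2\Lambda$. H\"older's inequality gives the bound $wg^{-1/q}\|\xi\|_{L^q}$. Since $w\le\min(1,ge^L)$, we have $wg^{-1/q}\le e^{L/q}\le\sqrt e$.

For the other parts, note that $g\ln(e^{-L}/g)\le e^{-L}=\eta/(1+\eta)\le\eta L$. So $g\ln(1/g)\le(g+\eta)L$, that is, $w\ln(1/g)\le\Lambda$. For $\lambda>0$, Jensen's inequality under the probability measure $\phi\,dP/g$ gives $\lambda E[\phi\xi]/g\le\ln(1/g)+\ln Ee^{\lambda\xi}$. For centered $\xi$ the last term is nonnegative, so
\begin{equation}\label{eq:mgf}
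N(\xi)\le(\Lambda+\ln Ee^{\lambda\xi})/\lambda .
\end{equation}
We may assume that $\mH$, $\mM$ and $\mB$ are nonzero. Part (ii) follows with $\lambda=\sqrt{2\Lambda}/\|\mH\|$.

Let $\psi(u)=-u-\ln(1-u)=\sum_{j\ge2}u^j/j$. A standard normal variable $Z$ satisfies $\ln Ee^{a(Z^2-1)}=\psi(2a)/2$. If $\mu_i$ are the eigenvalues of $\mM$ and $u=\lambda\|\mM\|/k<1$, then
$$
\ln Ee^{\lambda Q_k(\mM)}=\frac k2\sum_i\psi(\lambda\mu_i/k)\le\frac k2\psi(u).
$$
Choose $u=\tau/(1+\tau)$ with $\tau=\tau(2\Lambda/k)$. Then $2\Lambda/k+\psi(u)=u\tau$, and \eqref{eq:mgf} gives (iii).

For (iv), the same series gives $\ln Ee^{\lambda\xi}\le\lambda^2\|\mB\|^2/(1-2\lambda\|\mB\|_s)$, as in~\cite{LM}. Take $1/\lambda=2\|\mB\|_s+\|\mB\|/\sqrt\Lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
Here $2\le\e/\delta\le1/\eta\le2\e/\delta$. Hence $\eb\asymp\e$ and $\Lambda\asymp l$. By \eqref{eq:zeta}, $\kappa^2\asymp p(n+\Lambda)/(n^2V_A)\asymp p/p_*$. Theorem~\ref{thm:order} gives the two order statements. If $\delta/\e\to0$, then $\eb\sim\e$, $\Lambda\sim l$ and $\omega\to0$. Monotonicity and concavity of $\tau$ give $\tau(2\Lambda/n)\sim\tau(2l/n)$ uniformly in $n$. The limits follow from Theorem~\ref{thm:sharp} and $\sigma_B^2\le\sigma_A^2\le V_A$.
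\end{proof}

\subsection{Proof of Lemma~\ref{lem:length}}\label{app:length}

\begin{proof}
By scaling, take $\sigma=1$. If $p=1$, the integral is $\int2|x|\,dx$ over a subinterval of $[-1,1]$ of length at most $1$, so it is at most $1$.

Let $p\ge2$. Write the changing row as $\va+u\ve$ with $|u|\le d/2$, where $\|\ve\|=1$ and $d\le1$. With $b=\va\ve^T$, the integral equals
$$
\int_{-d/2}^{d/2}\sqrt{2\{\|\va\|^2-2u^2+(b+2u)^2\}}\,du .
$$
Let $\ell=\sum_i|e_i|\in[1,\sqrt p]$. The segment lies in the cube, so $|a_i|\le1-d|e_i|/2$. Thus $\|\va\|^2\le a_0:=p-d\ell+d^2/4$ and $|b|\le\ell-d/2$.

Replace $\|\va\|^2$ by $a_0$. Since $a_0\ge(\sqrt2-1/2)^2>2u^2$, the resulting integral is convex and even in $b$. It is therefore largest at $b=\ell-d/2$. Substituting $v=d/2-u$ and extending the range of $v$ to $[0,1]$ gives the bound
$$
\int_0^1\sqrt{2\{p-2v^2+(\ell-2v)^2\}}\,dv .
$$
This is convex in $\ell$, so it suffices to check the endpoints. At $\ell=\sqrt p$ it equals $\int_0^12(\sqrt p-v)\,dv=2\sqrt p-1$. At $\ell=1$ it is at most $\sqrt{2p-2/3}$ by the Cauchy--Schwarz inequality. The latter is at most $2\sqrt p-1$, because $2(\sqrt p-1)^2\ge1/3$ for $p\ge2$.
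\end{proof}

\subsection{Proof of Lemma~\ref{lem:radial}}\label{app:radial}

\begin{proof}
Let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$. By the divergence theorem,
$$
h'(s)=\int_{\|\vy\|=r}\frac{y_1}r\,\varphi_n(\vy-s\ve_1)\,dS=B(sr)\int_{\|\vy\|=r}\varphi_n(\vy-s\ve_1)\,dS ,
$$
where $B(z)=E_z[u]$ is the mean under the density proportional to $e^{zu}(1-u^2)^{(n-3)/2}$ on $(-1,1)$. The Gaussian isoperimetric inequality~\cite{Borell,ST} states that, for a set with smooth boundary and Gaussian measure $a$, the integral of $\varphi_n$ over the boundary is at least $I(a)$. So the last integral is at least $I(h(s))$.

It remains to show that $B(z)\ge b(z):=z/(n+z)$. This follows from the bounds of Amos~\cite{Amos} on ratios of Bessel functions, and we include a short proof. Integration by parts gives $(n-1)B=z(1-E_z[u^2])$. Hence
$$
B'=E_z[u^2]-B^2=1-B^2-(n-1)B/z .
$$
Also $1-b^2-(n-1)b/z=\{n+(n+1)z\}/(n+z)^2\ge b'$. Consequently, the function $(B-b)\,z^{n-1}\exp\int_0^z(B+b)$ is nondecreasing. It vanishes at $z=0$, so $B\ge b$.
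\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Stirling's bound is $\Gamma(a)\le\sqrt{2\pi/a}\,(a/e)^ae^{1/(12a)}$. It shows that the density of $\chi_n^2/n-1$ at $t>0$ is at least $\frac14\sqrt n\,(1+t)^{-1}e^{-u}$, where $u=\frac n2\{t-\ln(1+t)\}$. We have $t=\tau(2u/n)$ and $dt/(1+t)=2\,du/(nt)$. By \eqref{eq:tau}, $\sqrt n\,t\le2\sqrt u+2u\le1+3u$. The probability is therefore at least
$$
\int_x^\infty\frac{e^{-u}}{2(1+3u)}\,du\ge\frac{e^{-x}}{2(4+3x)}\ge\frac{e^{-x}}{8(1+x)},
$$
where the first inequality is Jensen's.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Amos} D. E. Amos. Computation of modified Bessel functions and their ratios. \emph{Math. Comp.}, 28:239--251, 1974.
\bibitem{BW} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. In \emph{ICML}, 2018.
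\bibitem{BBDS} J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. In \emph{FOCS}, 2012.
\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366, 2001.
\bibitem{TM2} A. A. Ding, G. Miao and S. S. Wu. On the privacy and utility properties of triple matrix-masking. \emph{J. Privacy and Confidentiality}, 10(2), 2020.
\bibitem{DWMC} A. A. Ding, S. S. Wu, G. Miao and S. Chen. Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211, 2022.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
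\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9:211--407, 2014.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\bibitem{Lev} O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari and A. C. Wilson. The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.
\bibitem{PBTB} C. Pierquin, A. Bellet, M. Tommasi and M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241, 1986.
\bibitem{Sheffet} O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.
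\bibitem{ST} V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9:9--18, 1978.
\bibitem{Ting} D. Ting, S. E. Fienberg and M. Trottini. Random orthogonal matrix masking methodology for microdata release. \emph{Int. J. Information and Computer Security}, 2:86--105, 2008.
\end{thebibliography}

\end{document}
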